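# THE SMALLEST POSSIBLE VARIANCE OF KERNEL DENSITY ESTIMATES WITH DECREASING RADII FOR STATIONARY SPATIAL FUNCTIONAL RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how accurate a kernel density estimate at a point $x$ can be for an arbitrary strictly stationary random field with values in a semi-metric space, observed on $\{1,\dots,n\}^N$. The density is continuous and positive at $x$, and the radii decrease to zero. Let $k_n$ be the number of sites times the measure of the ball. Without any mixing condition, we show that mean square consistency of the naive estimate forces $k_n\to\infty$. If $k_n\to\infty$ and the radii decrease regularly, its variance is at least of order $(\log k_n)^N/k_n^2$ somewhere in every large range $[n,2n]$. On complete separable metric spaces this order is attained for every such density. It is attained by a polynomially mixing field when the measure of the ball is $O(n^{-N/2})$. For a class of continuous kernels, the exact exponent of the logarithm is $N-1$.

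**Key Words:** Kernel density estimation; Spatial process; Functional random variables; Lower bounds; Discrepancy.

## 1. Introduction

Kernel density estimation for spatial data is usually studied under conditions that make the observations behave like an independent sample; see for instance Tran (1990). Basse, Dabo-Niang and Diop (2008) carried this approach to fields with values in a semi-metric space with a reference measure $\mu$. Let $k_n$ be the sample size times the measure of the ball of radius $r_n$ around $x$. They assume a local dependency condition and polynomial mixing of exponent $\theta>2N$. They then state that the naive estimate has variance $O(1/k_n)$, and that it is consistent in mean square if and only if $r_n\to0$ and $k_n\to\infty$. Their proof of necessity takes the radii to be decreasing. It deduces $k_n\to\infty$ from an upper bound on the variance, although a lower bound is what is needed.

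Our purpose is to find how far these two statements can be improved when any stationary dependence is allowed. Negative dependence can make the number of observations in a ball nearly deterministic, so one might hope for consistency with bounded $k_n$. We prove that this is impossible for decreasing radii, at a point where the density is continuous and positive. The variance, however, can fall far below $1/k_n$. For regularly decreasing radii on a complete separable metric space, its smallest possible order is
$$\frac{(\log k_n)^N}{k_n^2}\ \text{ for the naive kernel},\qquad \frac{(\log k_n)^{N-1}}{k_n^2}\ \text{ for the continuous kernels of Section 2}.$$

For independent data, necessity of the bandwidth condition is classical; see Devroye (1983) for the $L_1$ theory. Ben Abdellah, L'Ecuyer, Owen and Puchhammer (2021) give variance upper bounds for kernel estimates built on randomized quasi-Monte Carlo points, including the order $k_n^{-2}$ in one dimension. Their point sets are designed for one sample size. We know of no earlier lower bound valid for all stationary fields.

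The closest lower bounds come from discrepancy theory. Roth (1954) proved a logarithmic bound for a fixed point set tested against all anchored boxes. For cubes, see the theorem of Halász in Beck and Chen (1987), and also Ruzsa (1993), Drmota (1996) and Temlyakov (2017). These results test one set against cubes of all sizes. Here the set of sites whose observation falls in the ball changes with $n$. Each set may be tested against a single size, and one such test can have variance zero (Remark 2). Our main step, Lemma 1, shows that this one-parameter family of tests still controls all small boxes, after which Roth's argument applies. The matching examples are stationary versions of the digital sequences of Faure (1982) and Niederreiter (1988), randomized as in Owen (1997) and Matoušek (1998).

Section 2 gives the notation and assumptions, and Section 3 states three lemmas. The main results are in Section 4. All proofs are collected in Section 5.

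## 2. Spatial density estimator

Let $(X_{\mathbf i},\ \mathbf i\in\mathbb Z^N)$, $N\ge1$, be a strictly stationary field with values in a separable semi-metric space $(\mathcal E,d)$. Its marginal law has a density $f$ with respect to a $\sigma$-finite measure $\mu$ that gives finite positive mass to open balls. Fix $x\in\mathcal E$, and let $B(t)$ be the closed ball with center $x$ and radius $t$. Put $v(t)=\mu(B(t))$ and $p(t)=P(X_{\mathbf 0}\in B(t))$. For radii $r_n>0$, set
$$v_n=v(r_n),\qquad p_n=p(r_n),\qquad k_n=n^Nv_n,\qquad \Lambda_n=\log\min(k_n,1/v_n).$$

The field is observed on $\mathcal I_n=\{1,\dots,n\}^N$. For measurable kernels $K_n$, the estimate is
$$f_n(x)=\frac1{n^Na_n}\sum_{\mathbf i\in\mathcal I_n}K_n(d(X_{\mathbf i},x)),\qquad a_n=\int K_n(d(y,x))\,d\mu(y).$$
The naive estimate $\hat f_n(x)$ corresponds to $K_n=\mathbb 1_{[0,r_n]}$.

A box in $\mathbb Z^N$ is a product of intervals of integers. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

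### 2.1. General assumptions

All the theorems use the following conditions.

$F_1$ - $f$ is continuous at $x$ and $f(x)>0$.

$H_1$ - $(r_n)$ is nonincreasing, $r_n\to0$ and $v_n\to0$.

$H_2$ - $0\le K_{n+1}\le K_n\le\mathbb 1_{[0,r_n]}$, and $a_n\ge\kappa v_n$ for some $\kappa>0$.

Under $H_1$, the naive kernel satisfies $H_2$ with $\kappa=1$. These conditions give
$$p_n\sim f(x)v_n,\qquad E K_n(d(X_{\mathbf 0},x))\sim f(x)a_n.\tag{1}$$
Also, $S_n^x=\sup_y K_n(d(y,x))/a_n$ lies between $1/v_n$ and $1/(\kappa v_n)$. So $k_n\to\infty$ is equivalent to the condition $n^N/S_n^x\to\infty$ in Theorem 2 of Basse et al. (2008).

Some statements also need regularly decreasing radii or a continuous kernel.

$H_3$ - $c/n\le1-v_{n+1}/v_n\le C/n$ for large $n$.

$H_4$ - $v$ is continuous, each $K_n$ is nonincreasing, and for some $\zeta\in(0,1]$,
$$|K_n(t)-K_n(t')|\le C\big(|v(t)-v(t')|/v_n\big)^\zeta\qquad\text{for all }t,t'\ge0.$$

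Condition $H_3$ holds when $v_n=n^{-\gamma N}$ with $0<\gamma<1$. Together with $k_n\to\infty$, it implies that $\Lambda_n$ has the same order as $\log k_n$.

When $v$ is continuous, $K_n(t)=(1-v(t)/v_n)_+$ satisfies $H_2$ and $H_4$. In Euclidean space with Lebesgue measure, so does $K(t/r_n)$ for any nonincreasing Lipschitz $K$ with $K(0)=1$ that vanishes on $[1,\infty)$.

### 2.2. Dependency conditions

The lower bounds assume nothing beyond stationarity. The next two conditions are properties of our examples.

*2.2.1. Mixing condition.* For disjoint finite sets of sites $S,S'$, let $\alpha(S,S')$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ and $A'$ determined by the field on $S$ and $S'$ respectively. The condition is
$$\alpha(S,S')\le C\min(\operatorname{Card}S,\operatorname{Card}S')\operatorname{dist}(S,S')^{-\theta}.\tag{2}$$
It combines conditions (2), (3) and (5) of Basse et al. (2008).

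*2.2.2. Local dependency condition.* For all $\mathbf i\ne\mathbf i'$ and all small $t$,
$$P\big(X_{\mathbf i}\in B(t),\ X_{\mathbf i'}\in B(t)\big)\le Cv(t)^2.\tag{3}$$
This implies their condition (6), read as an upper bound, for every $\varepsilon_1\in(0,1)$.

## 3. Preliminary results

Write
$$Y^m_{\mathbf i}=K_m(d(X_{\mathbf i},x)),\qquad M_m(Q)=\sum_{\mathbf i\in Q}Y^m_{\mathbf i},\qquad\sigma_n^2=\max_{n\le m\le2n}\operatorname{Var}M_m(\mathcal I_m).$$
Since $a_m\le v_m$,
$$\sigma_n^2\le\max_{n\le m\le 2n}k_m^2\operatorname{Var}f_m(x).\tag{4}$$

The first lemma passes from the observation cubes to small boxes, losing only a constant factor on $\sigma_n^2$.

**Lemma 1.** *Assume $H_1$ and $H_2$, and let $\delta>0$. There are constants $C_1=C_1(N)$ and $R_0=R_0(N,\delta)$ with the following property. Let $n,L$ be integers, put $R=n/L$ and $\lambda=L^Np_n$, and suppose that*
$$EY^{2n}_{\mathbf 0}\ge\delta p_n>0,\qquad\sigma_n\le n^Np_n,\qquad L\ge R_0,\qquad R\ge R_0.$$
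*Then every subinterval of $[n,2n]$ of length $nR^{-1/5}$ contains an integer $s$ such that, for all boxes $Q$ with sides at most $L$,*
$$\operatorname{Var}M_s(Q)\le C_1\big(\sigma_n^2+(R^{-1/4}+L^{-1})\lambda^2\big).\tag{5}$$

The second lemma is Roth's theorem for random weighted points. We include its short proof, in the form used by Hinrichs and Markhasin (2011). Inequalities between vectors are coordinatewise.

**Lemma 2.** *Let $(z_l)$ be a random finite family of points of $[0,1]^D$ with random real weights $w_l$. Suppose that the expected number of points is at most $\lambda$, where $\lambda\ge2$. Then, for every real $\beta$,*
$$E\int_{[0,1]^D}\Big(\sum_lw_l\mathbb 1_{\{z_l\le y\}}-\beta y_1\cdots y_D\Big)^2dy\ge c_D(\beta/\lambda)^2(\log\lambda)^{D-1}.$$

The third lemma supplies the examples. Fix a prime $b\ge N$.

**Lemma 3.** *There is a strictly stationary field $(V_{\mathbf i})$ with uniform marginals on $[0,1]$ that has the following properties. Let $0<p\le1$, let $Q$ be a box with sides at most $n$, and put $k=n^Np$.*

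*(i) $P(V_{\mathbf i}\le p,\ V_{\mathbf i'}\le p)\le Cp^2$ for $\mathbf i\ne\mathbf i'$.*

*(ii) $\operatorname{Var}\sum_{\mathbf i\in Q}\mathbb 1_{\{V_{\mathbf i}\le p\}}\le C\min\{k,(1+\log_+k)^N\}$.*

*(iii) Suppose that $w=\mathbb 1_{[0,p]}$ with $p$ a power of $1/b$, or that $w:(0,1)\to[0,1]$ is nonincreasing, vanishes beyond $p$ and satisfies $|w(u)-w(u')|\le C_0(|u-u'|/p)^\zeta$. Then*
$$\operatorname{Var}\sum_{\mathbf i\in Q}w(V_{\mathbf i})\le C\big(1+\log_+\min(k,1/p)\big)^{N-1}.$$

*The constants depend only on $N$, $b$, $C_0$ and $\zeta\in(0,1]$.*

## 4. Mean square results

The first theorem removes every dependency condition from the necessity of $k_n\to\infty$. It also gives a converse to Theorem 2 of Basse et al. (2008) for kernels satisfying $H_2$.

**Theorem 1.** *Assume $F_1$, $H_1$ and $H_2$. For every strictly stationary field,*
$$E(f_n(x)-f(x))^2\to0\quad\Longrightarrow\quad k_n\to\infty.$$

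The second theorem bounds the variance, and hence the mean square error, from below.

**Theorem 2.** *Assume $F_1$, $H_1$ and $k_n\to\infty$. There is $c_N>0$, depending only on $N$, such that the following hold for every strictly stationary field.*

*(i) Under $H_2$,*
$$\limsup_{n\to\infty}\frac{k_n^2\operatorname{Var}f_n(x)}{\Lambda_n^{N-1}}\ge c_N\kappa^2.$$

*(ii) Under $H_3$, the naive estimate satisfies*
$$\liminf_{n\to\infty}\ \max_{n\le m\le2n}\frac{k_m^2\operatorname{Var}\hat f_m(x)}{\Lambda_m^{N}}\ge c_N.$$

Both orders are attained.

**Theorem 3.** *Let $\mathcal E$ be a complete separable metric space and let $f$ satisfy $F_1$. There is a strictly stationary field with marginal density $f$, satisfying (3), such that the following hold for all radii with $H_1$ and $k_n\to\infty$.*

*(i) $\operatorname{Var}f_n(x)=O(\Lambda_n^{N-1}/k_n^2)$ for all kernels satisfying $H_2$ and $H_4$.*

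*(ii) $\operatorname{Var}\hat f_n(x)=O((\log k_n)^N/k_n^2)$.*

For small balls, the bound for the naive estimate is attained by a mixing field.

**Theorem 4.** *Let $\mathcal E$ and $f$ be as in Theorem 3, and let $1/2\le\gamma<1$. There is a strictly stationary field with marginal density $f$ that satisfies (2) with $\theta=\gamma N$, satisfies (3), and has*
$$\operatorname{Var}\hat f_n(x)=O((\log k_n)^N/k_n^2)$$
*for all radii with $H_1$, $k_n\to\infty$ and $v_n=O(n^{-\gamma N})$.*

**Remark 1.** No such gain is possible when $\theta>2N$. For the naive kernel, (2) gives $\operatorname{Cov}(Y^n_{\mathbf 0},Y^n_{\mathbf i})\ge-\min(p_n^2,C\|\mathbf i\|^{-\theta})$. These minima sum to $O(p_n^{2-2N/\theta})=o(p_n)$. Hence $\operatorname{Var}\hat f_n(x)\ge(1-o(1))f(x)/k_n$.

**Remark 2.** Monotonicity of the radii cannot be dropped from Theorem 1, nor the maximum from Theorem 2(ii). Take $\mathcal E=[0,1]$ with Lebesgue measure, $f=1$ and $x=0$. Let $\omega_1,\dots,\omega_N$ be independent uniform 2-adic integers. The binary expansion of $X_{\mathbf i}$ lists the lowest digits of $\omega_1+i_1,\dots,\omega_N+i_N$, then their next digits, and so on. Almost surely, $\{\mathbf i:X_{\mathbf i}\le2^{-Nj}\}$ is a coset of $2^j\mathbb Z^N$.

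Choose $r_n=n^{-N}$ when $n$ is a power of 2, and $r_n=2^{-N\lfloor(\log_2n)/2\rfloor}$ otherwise. Then $|\hat f_n(0)-1|\le Cn^{-1/2}$, although $k_n=1$ infinitely often. The radii $r_n=n^{-N/2}$ satisfy $H_3$, and give variance zero whenever $n$ is a power of 4.

**Remark 3.** Theorem 1 extends to the naive estimate on rectangles with bounded side ratios, if the radius is nonincreasing in each side. Indeed, the number of sites times the measure of the ball is then at least $ck_m$, where $m$ is the longest side.

### 4.1. Conclusion

Under $F_1$, $H_1$ and $H_2$, no stationary dependence makes the condition $k_n\to\infty$ unnecessary. Dependence can nearly square the variance, and we have found the exact power of the logarithm that remains. These results concern kernel estimates, not arbitrary estimators. We do not know whether the restriction $v_n=O(n^{-N/2})$ is needed for a polynomially mixing example.

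## 5. Appendix

**Proof of Lemma 1.** In this proof $c$ and $C$ depend only on $N$. Put
$$H=\lceil2\sqrt{Ln}\rceil,\qquad\eta=R^{-1/4},\qquad e_m=E\,M_m(\mathcal I_L)^2.$$
For large $R_0$ we have $2L\le H\le3nR^{-1/2}\le n$.

*Step 1: choice of $s$.* By $H_2$, $e_m$ is nonincreasing. Also $e_n\le EM_n(\mathcal I_n)^2\le2(n^Np_n)^2$ and $e_{2n}\ge(\delta\lambda)^2$. Hence
$$\log(e_n/e_{2n})\le\log(2R^{2N}/\delta^2).$$
The given interval contains at least $R^{3/10}/3-2$ consecutive steps $[s,s+H]$ with integer endpoints. If $e_{s+H}<(1-\eta)e_s$ at each of them, then $\log(e_n/e_{2n})\ge R^{1/20}/3-2$. This is impossible for large $R_0$.

So $e_s-e_{s+H}\le\eta e_s$ at some step. Since $0\le M_{s+H}\le M_s$,
$$E\big(M_s(\mathcal I_L)-M_{s+H}(\mathcal I_L)\big)^2\le e_s-e_{s+H}\le\eta e_s.\tag{6}$$

*Step 2: three filters.* For a polynomial $P=\sum c_{\mathbf i}z^{\mathbf i}$ in $z_1,\dots,z_N$, write $P[Y]=\sum c_{\mathbf i}Y_{\mathbf i}$. Let $\nu$ be the spectral measure of the field $Y^s$ on $(-\pi,\pi]^N$, so that
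$$\operatorname{Var}P[Y^s]=\int|P(e^{i\xi})|^2d\nu(\xi).$$
Put $D_a(z)=z+\dots+z^a$. If $Q$ has sides $\ell_1,\dots,\ell_N\le L$, then
$$\operatorname{Var}M_s(Q)=\int\Phi\,d\nu,\qquad\Phi(\xi)=\prod_j|D_{\ell_j}(e^{i\xi_j})|^2.$$

Let $q=\lceil n/H\rceil$. Then $q\le2n/H$, so $2qL\le H$. For $s\le m<s+H$ and $\ell\le L$, define
$$P^1_{m,\ell}=D_\ell(z)(z^m-1),\qquad P^2_{m,\ell}=\frac LHD_H(z)(z^{qm}-1),\qquad P^3_{m,\ell}=\frac LmD_m(z).$$
These polynomials have two properties.

(a) Each is $D_m$ times a polynomial whose coefficients have absolute sum at most 2. The three factors are
$$z^\ell-1,\qquad\frac LH(z^H-1)(1+z^m+\dots+z^{(q-1)m}),\qquad\frac Lm.$$

(b) The coefficients of each are bounded in absolute value by those of $D_LG$, for some polynomial $G$ with nonnegative coefficients of sum at most 4. To see this, cover an interval of length $a$ by $\lceil a/L\rceil$ intervals of length $L$.

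For $\mathbf a\in\{1,2,3\}^N$, let $P_{m,\mathbf a}=\prod_jP^{a_j}_{m,\ell_j}(z_j)$. By (a), $P_{m,\mathbf a}[Y^m]$ is a combination of translates of $M_m(\mathcal I_m)$, and its standard deviation is at most $2^N\sigma_n$.

We also have $0\le Y^s-Y^m\le Y^s-Y^{s+H}$. So (b) and (6) give $\|P_{m,\mathbf a}[Y^s-Y^m]\|_2\le4^N\sqrt{\eta e_s}$. Therefore
$$\int|P_{m,\mathbf a}(e^{i\xi})|^2d\nu(\xi)\le C(\sigma_n^2+\eta e_s).\tag{7}$$

*Step 3: small frequencies.* Let $\varepsilon=1/(10N)$, and take $R_0$ so large that $\pi/(2L)\le\varepsilon$. Split $[-\varepsilon,\varepsilon]$ into
$$T_1=\{\pi/H<|t|\le\varepsilon\},\qquad T_2=\{\pi/(2n)<|t|\le\pi/H\},\qquad T_3=\{|t|\le\pi/(2n)\}.$$
Set $\omega=t$ on $T_1$ and $\omega=qt$ on $T_2$. In both cases $\pi/(2H)\le|\omega|\le\varepsilon$.

Recall that $|D_a(e^{it})|\ge2a/\pi$ for $|t|\le\pi/a$, and that $|D_\ell(e^{it})|\le L$. Thus, for $t\in T_a$,
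$$|P^a_{m,\ell}(e^{it})|\ge\frac2\pi|D_\ell(e^{it})|\times\begin{cases}|e^{im\omega}-1|,&a=1,2,\\1,&a=3.\end{cases}$$
The number of $m\in[s,s+H)$ with $\operatorname{dist}(m\omega,2\pi\mathbb Z)<\varepsilon$ is at most
$$\Big(\frac{H|\omega|}{2\pi}+2\Big)\Big(\frac{2\varepsilon}{|\omega|}+1\Big)\le\Big(\frac{H|\omega|}{2\pi}+2\Big)\frac{3\varepsilon}{|\omega|}\le5\varepsilon H=\frac H{2N}.$$

Fix $\xi\in T_{a_1}\times\dots\times T_{a_N}$. By a union bound, at least half of the values of $m$ satisfy $|e^{im\omega_j}-1|\ge2\varepsilon/\pi$ for every $j$ with $a_j\ne3$. Consequently
$$\frac1H\sum_{m=s}^{s+H-1}|P_{m,\mathbf a}(e^{i\xi})|^2\ge c\,\Phi(\xi).$$
Integrating, using (7) and summing over $\mathbf a$, we obtain
$$\int_{[-\varepsilon,\varepsilon]^N}\Phi\,d\nu\le C(\sigma_n^2+\eta e_s).$$

*Step 4: the other frequencies.* Let $Q_j$ be $Q$ with its $j$-th side replaced by 1. The cube $\mathcal I_L$ contains $L$ disjoint translates of $Q_j$, and $Y^s\ge0$. Hence $L\,EM_s(Q_j)^2\le e_s$. Since $|D_{\ell_j}(e^{it})|\le\pi/\varepsilon$ for $\varepsilon<|t|\le\pi$,
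$$\int_{|\xi_j|>\varepsilon}\Phi\,d\nu\le(\pi/\varepsilon)^2\operatorname{Var}M_s(Q_j)\le Ce_s/L.$$
Altogether, for some $C_2=C_2(N)$,
$$\operatorname{Var}M_s(Q)\le C_2\big(\sigma_n^2+(\eta+L^{-1})e_s\big).\tag{8}$$

Take $R_0$ so large that $C_2(\eta+L^{-1})\le1/2$. Since $EM_s(\mathcal I_L)\le\lambda$, (8) with $Q=\mathcal I_L$ yields $e_s\le2\lambda^2+2C_2\sigma_n^2$. Substituting this in (8) gives (5) with $C_1=2C_2$. □

**Proof of Lemma 2.** Choose an integer $J$ with $2\lambda\le2^J<4\lambda$. For a dyadic box $T$ of volume $2^{-J}$, let $h_T$ be the product of the $\pm1$-valued Haar functions of its sides. These functions are orthogonal, and $\|h_T\|_2^2=2^{-J}$.

We have $\int\mathbb 1_{\{z\le y\}}h_T(y)\,dy=0$ unless $z$ is interior to $T$. Also $|\int y_1\cdots y_D\,h_T(y)\,dy|=4^{-D}2^{-2J}$.

There are $\binom{J+D-1}{D-1}$ shapes of such boxes. For each shape, the expected number of boxes with no interior point is at least $2^{J-1}$. By Bessel's inequality, the expectation in the lemma is at least
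$$\binom{J+D-1}{D-1}2^{J-1}\cdot\beta^216^{-D}2^{-3J}\ge c_D(\beta/\lambda)^2(\log\lambda)^{D-1}.\qquad\square$$

**Proof of Lemma 3.**

*Construction.* Let $\mathcal G$ be the compact group of formal series $F=\sum_{h\ge1}F_hz^{-h}$ over $\mathbb F_b$. Put $\varphi(F)=\sum F_hb^{-h}\in[0,1]$, identifying $\mathbb F_b$ with $\{0,\dots,b-1\}$. A rational function that vanishes at infinity is identified with its expansion in $\mathcal G$. The elements $1,\dots,N$ of $\mathbb F_b$ are distinct.

Take the following independent objects:

- uniform $b$-adic integers $\omega_1,\dots,\omega_N$;
- a uniform element $\Theta$ of $\mathcal G$;
- an infinite lower triangular matrix $A$ over $\mathbb F_b$, acting on $(F_1,F_2,\dots)$, whose entries are independent, uniform below the diagonal, and uniform among nonzero values on it;
- for $1\le j\le N$ and $h\ge0$, a function $\rho_{j,h}$ chosen uniformly among the sums $\sum_{l=1}^{h+1}c_l(z-j)^{-l}$ with $c_{h+1}\ne0$.

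Write $y_0(\cdot),y_1(\cdot),\dots$ for the $b$-adic digits, and define
$$R_{\mathbf i}=\sum_{j=1}^N\sum_{h\ge0}\big(y_h(\omega_j+i_j)-y_h(\omega_j)\big)\rho_{j,h},\qquad V_{\mathbf i}=\varphi(\Theta+AR_{\mathbf i}).$$
The sums are almost surely finite. Shifting the field by $\mathbf u$ amounts to replacing $(\omega,\Theta)$ by $(\omega+\mathbf u,\Theta+AR_{\mathbf u})$. For fixed $A$ and $\rho$, this map preserves the law of $(\omega,\Theta)$. So the field is stationary, and its marginals are uniform.

*Proof of (i).* Condition on $\omega$. Let $l_j-1$ be the highest position where the digits of $\omega_j+i_j$ and $\omega_j+i'_j$ differ, with $l_j=0$ if $i_j=i_j'$. Put $l=\sum l_j\ge1$.

By partial fractions, $R_{\mathbf i}-R_{\mathbf i'}=P/\prod_j(z-j)^{l_j}$. Here $P$ is uniform among the polynomials of degree less than $l$ with $P(j)\ne0$ whenever $l_j>0$. There are at least $2^{-N}b^l$ such polynomials, all nonzero.

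The first $h$ coefficients of $A(R_{\mathbf i}-R_{\mathbf i'})$ vanish exactly when $\deg P<l-h$. This has probability at most $2^Nb^{-h}$. Moreover $\Theta+AR_{\mathbf i}$ is uniform and independent of $(\omega,A,\rho)$. Therefore
$$P(V_{\mathbf i}\le b^{-h},\ V_{\mathbf i'}\le b^{-h})\le2^Nb^{-2h}.$$
Rounding $p$ up to a power of $1/b$ proves (i).

*A general variance bound.* For $g\in\mathbb F_b[z]$, let $\langle g,F\rangle$ be the coefficient of $z^{-1}$ in $gF$. The characters of $\mathcal G$ are $\chi_g(F)=\exp(2\pi i\langle g,F\rangle/b)$. Let $\hat w(g)$ be the Fourier coefficients of $w\circ\varphi$, and put
$$\tau_h=\sum_{\deg g\ge h}|\hat w(g)|^2.$$
This is the squared $L_2$ distance between $w$ and its averages over the $b$-adic intervals of length $b^{-h}$. Parseval's identity in $\Theta$ gives
$$\operatorname{Var}\sum_{\mathbf i\in Q}w(V_{\mathbf i})=\sum_{g\ne0}|\hat w(g)|^2\,E\Big|\sum_{\mathbf i\in Q}\chi_{g'}(R_{\mathbf i})\Big|^2,$$
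where $g'=A^{\top}g$ is uniform among the polynomials with the same degree as $g$.

The inner sum factors over the $N$ coordinates. Let $e_j$ be the order of vanishing of $g'$ at $j$. The number $\langle g',(z-j)^{-l}\rangle$ is the coefficient of $(z-j)^{l-1}$ in $g'$. Thus $\langle g',\rho_{j,h}\rangle$ is zero for $h<e_j$ and nonzero for $h=e_j$.

It follows that the $j$-th sum vanishes over each run of $b^{e_j+1}$ consecutive values of $\omega_j+i_j$ on which the digits above position $e_j$ are constant. An interval consists of such runs and at most two incomplete ones. So the $j$-th factor has modulus at most $\min(n,2b^{e_j+1})$.

For a given $\mathbf e=(e_1,\dots,e_N)$ with sum $|\mathbf e|$, the probability that $\prod_j(z-j)^{e_j}$ divides $g'$ is $b^{-|\mathbf e|}$ if $|\mathbf e|\le\deg g$, and zero otherwise. The variance is therefore at most
$$\sum_{\mathbf e}\tau_{|\mathbf e|}\prod_jb^{-e_j}\min(n,2b^{e_j+1})^2.$$

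Let $J=\lceil\log_bn\rceil$. Since $\tau_h$ is nonincreasing, summing geometric series over $e_j>J$ bounds this by $C\sum_{\mathbf e\in\{0,\dots,J\}^N}b^{|\mathbf e|}\tau_{|\mathbf e|}$. Counting the vectors with a given sum, we get
$$\operatorname{Var}\sum_{\mathbf i\in Q}w(V_{\mathbf i})\le C\sum_{h=0}^{NJ}\big(1+\min(h,NJ-h)\big)^{N-1}b^h\tau_h.\tag{9}$$

*Proof of (ii).* For $w=\mathbb 1_{[0,p]}$ we have $\tau_h\le\min(p,b^{-h})$. Substituting $l=NJ-h$ bounds (9) by
$$C\sum_{l\ge0}(1+l)^{N-1}\min(kb^{N-l},1),$$
which gives (ii).

*Proof of (iii).* Let $h_0=\log_b(1/p)$. For $h\le h_0$, use $\tau_h\le p$. For $h>h_0$, we have $\tau_h=0$ in the first case. In the second case, the oscillations of $w$ on the intervals of length $b^{-h}$ sum to at most 1, and each is at most $C_0(b^{-h}/p)^\zeta$. Hence $\tau_h\le C_0b^{-h}(b^{-h}/p)^\zeta$.

In both cases, then, $b^h\tau_h\le Cb^{-\zeta|h-h_0|}$ for all $h$. Moreover,
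$$\min(h,NJ-h)\le N+\log_b\min(k,1/p)+|h-h_0|.$$
Now (9) gives (iii). □

**Proof of Theorem 1.** Consistency implies $P(f_n(x)>0)\to1$. Hence $\liminf n^Np_n\ge1$, and $k_*=\liminf k_n$ is positive.

Suppose that $k_*<\infty$, and let $n\to\infty$ along a subsequence with $k_n\to k_*$. Eventually $k_{2n}\ge k_n/2$. By (1), $EY^{2n}_{\mathbf 0}\ge\delta p_n$ with $\delta=\kappa2^{-N-2}$. Also $k_m\le2^Nk_n$ for $n\le m\le2n$, so (4) gives $\sigma_n\to0$.

Take $L=\lfloor n/R_1\rfloor$, where $R_1\ge R_0$ is fixed and so large that
$$C_1R_1^{-1/4}\le1,\qquad\lambda_*:=f(x)k_*R_1^{-N}\le\delta^2/4.$$
Then $\lambda\to\lambda_*>0$. Lemma 1 provides $s\in[n,2n]$ such that $M=M_s(\mathcal I_L)$ has variance at most $\lambda^2+o(1)$. Since $EM\le\lambda$, we get $EM^2\le2\lambda^2+o(1)$.

On the other hand, $EM\ge\delta\lambda$ and $P(M>0)\le\lambda$. The Cauchy–Schwarz inequality gives $EM^2\ge\delta^2\lambda$. Thus $\lambda_*\ge\delta^2/2$, a contradiction. □

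**Proof of Theorem 2.** Let $n\to\infty$ along a sequence on which $v_{2n}/v_n$ is bounded below. Such a sequence exists, because $k_n\to\infty$ implies $k_{2n}\ge k_n$ infinitely often. Under $H_3$ we take all large $n$.

By (1), $EY^{2n}_{\mathbf 0}\ge\delta p_n$ for a fixed $\delta>0$. Also $\Lambda_m=\Lambda_n+O(1)$ for $n\le m\le2n$. In view of (4), it suffices to bound $\sigma_n^2$ from below. We may assume $\sigma_n\le n^Np_n$, since otherwise both bounds are immediate.

Put $\Gamma=\min(k_n,1/v_n)$ and $L=\lfloor(\Gamma^{1/(20N)}/p_n)^{1/N}\rfloor$. For large $n$,
$$\lambda\sim\Gamma^{1/(20N)},\qquad L\ge\Gamma^{1/N},\qquad R\ge\Gamma^{1/(2N)}.$$
Hence $(R^{-1/4}+L^{-1})\lambda^2\to0$ and $\lambda R^{-1/5}\to0$. The integers $s$ of Lemma 1 therefore satisfy
$$\operatorname{Var}M_s(Q)\le C_1\sigma_n^2+o(1),\tag{10}$$
uniformly over boxes with sides at most $L$.

For $y\in[0,1]^N$, let $Q_y=\{\mathbf i\in\mathcal I_L:\mathbf i/L\le y\}$. Then $L^{-N}\operatorname{Card}Q_y$ differs from $y_1\cdots y_N$ by at most $N/L$.

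*(i)* Fix one such $s$. Consider the points $\mathbf i/L$ with $\mathbf i\in\mathcal I_L$ and $X_{\mathbf i}\in B(r_s)$, and give them the weights $Y^s_{\mathbf i}$. Their expected number is $\lambda'=L^Np_s\in[\delta\lambda,\lambda]$. Put $\beta=L^NEY^s_{\mathbf 0}$. By (1), $\beta/\lambda'\ge\kappa/2$ for large $n$.

The total weight below $y$ is $M_s(Q_y)$, and its mean is $\beta y_1\cdots y_N+o(1)$ uniformly in $y$. Lemma 2 with $D=N$ and (10) give
$$C_1\sigma_n^2+o(1)\ge c\,\kappa^2(\log\lambda')^{N-1},$$
with $c$ depending only on $N$. Since $\log\lambda'\sim\Lambda_n/(20N)$, this proves (i).

*(ii)* Here the radius supplies one more coordinate. By $F_1$ and $H_3$,
$$cp_n/n\le p_m-p_{m+1}\le Cp_n/n\qquad(n\le m\le2n).\tag{11}$$
Let $m_1=\lceil4n/3\rceil$ and $m_2=\lfloor5n/3\rfloor$. For $m\in[m_1,m_2]$, Lemma 1 gives integers $s\le m\le s'$ that satisfy (10), with $s'-s\le2nR^{-1/5}$.

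We have $M_{s'}(Q)\le M_m(Q)\le M_s(Q)$. By (11), the means of these three variables differ by $O(\lambda R^{-1/5})=o(1)$. Hence
$$|M_m(Q)-EM_m(Q)|\le|M_s(Q)-EM_s(Q)|+|M_{s'}(Q)-EM_{s'}(Q)|+o(1).$$
So, uniformly in $m\in[m_1,m_2]$ and in $Q$,
$$\operatorname{Var}M_m(Q)\le6C_1\sigma_n^2+o(1).\tag{12}$$

Put $u_m=(p_{m_1}-p_m)/(p_{m_1}-p_{m_2})$. To each $\mathbf i\in\mathcal I_L$ with $X_{\mathbf i}\in B(r_{m_1})\setminus B(r_{m_2})$, attach the point $(\mathbf i/L,u_m)\in[0,1]^{N+1}$, where $m$ is the first index with $X_{\mathbf i}\notin B(r_m)$. The expected number of points is $\beta=L^N(p_{m_1}-p_{m_2})$, which has the same order as $\lambda$.

The number of points below $(y,u)$ is $M_{m_1}(Q_y)-M_m(Q_y)$, where $m$ is the last index with $u_m\le u$. By (11), its mean is $\beta y_1\cdots y_Nu+O(\lambda/L)$. By (12), its variance is at most $24C_1\sigma_n^2+o(1)$. Lemma 2 with $D=N+1$ gives
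$$24C_1\sigma_n^2+o(1)\ge c\,(\log\beta)^N,$$
with $c$ depending only on $N$. Since $\log\beta\sim\Lambda_n/(20N)$, this proves (ii). □

**Proof of Theorem 3.** Let $X$ have density $f$, and put $p^{-1}(u)=\inf\{t:p(t)\ge u\}$. Since $\mathcal E$ is complete and separable, $X$ has a regular conditional law given $d(X,x)$.

Take the field $V$ of Lemma 3. Given $V$, draw the $X_{\mathbf i}$ independently, each from the law of $X$ given $d(X,x)=p^{-1}(V_{\mathbf i})$. The resulting field is stationary with marginal density $f$. Almost surely,
$$d(X_{\mathbf i},x)=p^{-1}(V_{\mathbf i}),\qquad\{X_{\mathbf i}\in B(t)\}=\{V_{\mathbf i}\le p(t)\}.$$
Thus (3) and assertion (ii) follow from $F_1$ and Lemma 3(i) and (ii).

For (i), put $w(u)=K_n(p^{-1}(u))$. This function is nonincreasing and vanishes beyond $p_n$. Since $v$ is continuous with $v(0)=0$, we have $p(p^{-1}(u))=u$. For large $n$ and $t,t'\le r_n$,
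$$|p(t)-p(t')|\ge\tfrac12f(x)|v(t)-v(t')|.$$
By $H_4$, it follows that $w(p_n)=K_n(r_n)=0$, and that $|w(u)-w(u')|\le C(|u-u'|/p_n)^\zeta$ on $(0,1)$. Lemma 3(iii), together with (1) and $a_n\ge\kappa v_n$, gives (i). □

**Proof of Theorem 4.** We build a field $U$ with uniform marginals, and obtain $X$ from it as in the proof of Theorem 3.

*Step 1: fields of finite range.* We use a dead leaves construction (Matheron, 1968). For integers $t\ge0$, let $\ell_t=\lceil b^{t/(\gamma N)}\rceil$. To each $t$ and each $\mathbf c\in\mathbb Z^N$, attach a copy $V^{t,\mathbf c}$ of $V$ and a uniform priority, all independent. Set $W^t_{\mathbf i}=V^{t,\mathbf c}_{\mathbf i}$, where $\mathbf c$ has the highest priority among the centers with $\|\mathbf c-\mathbf i\|_\infty\le\ell_t$.

The fields $W^t$ are independent and stationary, with uniform marginals. Conditioning on the priorities shows that they satisfy Lemma 3(i). The restrictions of $W^t$ to two sets at sup-distance more than $2\ell_t$ are independent.

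We claim that Lemma 3(ii) and (iii) also hold for $W^t$ on $\mathcal I_n$, provided $n\le C\ell_t$. Cut $\mathcal I_n$ into a bounded number of boxes with sides at most $\ell_t$, and fix one of them. At most $(3\ell_t)^N$ centers reach this box, and at least $\ell_t^N$ reach all of it. List the former by decreasing priority, and let $G$ be the rank of the first that reaches the whole box. Then $P(G>j)\le(1-3^{-N})^j$.

Only the first $G$ centers are used in the box. Their cubes cut it into at most $(2G+1)^N$ boxes, on each of which a single copy of $V$ is used. Given the priorities, the standard deviation of the sum is therefore at most $(2G+1)^N$ times the bound from Lemma 3. The conditional mean is constant, and $E(2G+1)^{2N}$ is bounded. This proves the claim.

*Step 2: the field $U$.* Let $T_{\mathbf i}=\max\{t:W^t_{\mathbf i}\le b^{-t}\}$, which is almost surely finite, and put $u_t=P(T_{\mathbf i}\ge t)$. Then
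$$u_0=1,\qquad u_t=u_{t+1}+(1-u_{t+1})b^{-t},\qquad b^{-t}\le u_t\le2b^{-t}.$$
On $\{T_{\mathbf i}=t\}$, set $U_{\mathbf i}=u_{t+1}+(1-u_{t+1})W^t_{\mathbf i}$. This variable is uniform on $[0,1]$.

Let $u_{t+1}<p\le u_t$. Put $q_t=(p-u_{t+1})/(1-u_{t+1})$, and $q_h=b^{-h}$ for $h>t$. Then $\sum_{h\ge t}q_h\le2bp$, and almost surely
$$\{U_{\mathbf i}\le p\}=\{Z_{\mathbf i}\ge1\},\qquad Z_{\mathbf i}=\sum_{h\ge t}\mathbb 1_{\{W^h_{\mathbf i}\le q_h\}}.$$
For $\mathbf i\ne\mathbf i'$, independence of the fields $W^h$ and Lemma 3(i) give
$$EZ_{\mathbf i}Z_{\mathbf i'}\le Cp^2,\qquad E\binom{Z_{\mathbf i}}2\binom{Z_{\mathbf i'}}2\le Cp^4,\qquad E\binom{Z_{\mathbf i}}2^2\le Cp^2.\tag{13}$$
For the last bound, use $\binom Z2^2=\binom Z2+6\binom Z3+6\binom Z4$ and $E\binom{Z_{\mathbf i}}j\le(2bp)^j$. The first bound proves (3).

*Step 3: the variance.* Take $p=p_n$ and $k=n^Np$. Since $b^{-t-1}<p\le Cn^{-\gamma N}$, we have $n\le C\ell_h$ for all $h\ge t$. By Step 1, for large $n$,
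$$\operatorname{Var}\sum_{\mathbf i\in\mathcal I_n}Z_{\mathbf i}\le C(\log k)^N+C\sum_{j\ge0}\min\{kb^{-j},(\log k)^{N-1}\}\le C(\log k)^N.$$

Next, $0\le Z_{\mathbf i}-\mathbb 1_{\{Z_{\mathbf i}\ge1\}}\le\binom{Z_{\mathbf i}}2$. By (13),
$$E\Big(\sum_{\mathbf i\in\mathcal I_n}\binom{Z_{\mathbf i}}2\Big)^2\le C(n^Np^2+n^{2N}p^4)=O(1),$$
because $\gamma\ge1/2$. So the number of sites of $\mathcal I_n$ with $U_{\mathbf i}\le p_n$ has variance $O((\log k_n)^N)$, as required.

*Step 4: mixing.* Let $\operatorname{Card}S\le\operatorname{Card}S'$ and $\Delta=\operatorname{dist}(S,S')$. We may assume $\Delta>2\sqrt N$. Let $t$ be the largest integer with $2\sqrt N\ell_t<\Delta$.

Construct $X'$ on $S$ in the same way as $X$, with the same auxiliary randomness at each site, but restrict the maximum defining $T_{\mathbf i}$ to indices at most $t$. Then $(X'_{\mathbf i})_{\mathbf i\in S}$ is independent of $(X_{\mathbf i})_{\mathbf i\in S'}$. It differs from $(X_{\mathbf i})_{\mathbf i\in S}$ with probability at most $u_{t+1}\operatorname{Card}S$. Since $\Delta\le2\sqrt N\ell_{t+1}$,
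$$\alpha(S,S')\le4b^{-t-1}\operatorname{Card}S\le C\Delta^{-\gamma N}\operatorname{Card}S.\qquad\square$$
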